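# Most Efficient Drift-Unbiased Volatility Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the most efficient homogeneous estimators of the variance and volatility of a Wiener process, based on its open, high, low and close (OHLC), among those that are exactly unbiased for every drift. Their diagrams are given by the unique solution of a linear equation in one variable. Their variances are minimax bounds for all drift-unbiased estimators, homogeneous or not. We also construct a closed-form drift-unbiased variance estimator that is strictly more efficient than the Rogers–Satchell estimator at every drift, and we bound its distance from the optimum.

## 1. Introduction

For most assets, the record of a trading period consists of four prices: open, high, low and close. The drift of the log-price during that period is unknown and can hardly be inferred from them. It is therefore desirable that the expected value of a volatility estimator should not depend on the drift.

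Saichev, Sornette and Filimonov (2009), hereafter SSF, found the most efficient homogeneous OHLC estimators that are unbiased at one prescribed value $\gamma_0$ of the normalized drift (their Theorems 3.1 and 3.2). These estimators are biased at other drifts. SSF posed the requirement of exact unbiasedness as an integral equation, and then replaced it by finitely many constraints.

Here we solve the problem with unbiasedness imposed at all drifts. Theorem 3.1 describes all homogeneous drift-unbiased estimators of $\sigma^p$, $p\ge1$, with finite variance. Theorem 3.2, the main result, gives the most efficient one at each $\gamma_0$. Theorem 3.3 removes the restriction to homogeneous estimators.

We then give a closed-form variance estimator that dominates the estimator of Rogers and Satchell (R&S, 1991). At zero drift it lowers the variance from $0.3310\,\sigma^4$ to $0.3024\,\sigma^4$. Using one numerical constant published by SSF, we show that no homogeneous drift-unbiased estimator treating rises and falls alike can improve on it by more than 1%, at any drift.

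The closest other work is the following. The quadratic estimators of Garman and Klass (1980) and Meilijson (2011) are designed for zero drift, and we use Meilijson's coordinates. Bollerslev, Li and Li (2024) derive optimal range-based estimators in a high-frequency limit in which the drift disappears. Li, Nolte, Nolte and Yu (2025) use candlestick wicks for asymptotic robustness to sharp price moves. The bridge estimators of Kunitomo (1992) and Saichev et al. (2014) remove the drift, but they need extremes of the detrended path, which OHLC data do not contain. For exact unbiasedness from OHLC data, the best results known to us are the R&S estimator and its multi-period extension by Yang and Zhang (2000). We improve on both.

Section 2 gives the definitions. Section 3 derives the most efficient estimators. Section 4 introduces the closed-form estimator, and Section 5 compares it with the optimum. Section 6 concludes. The Appendix proves three estimates for the reflection series.

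## 2. OHLC estimators: model, definitions and properties

### 2.1. Drift-unbiased estimators and their diagrams

Let $X(t)=\mu t+\sigma W(t)$ on $[0,1]$, and put $\gamma=\mu/\sigma$. Let $H,L,C$ be the maximum, minimum and final value of $X$. The body and the wicks of the candlestick are
$$c=|C|,\qquad A=H-\max(C,0),\qquad B=\min(C,0)-L .$$
Fix $p\ge1$. The volatility corresponds to $p=1$ and the variance to $p=2$.

**Definition 2.1.** An estimator $\hat D(H,L,C)$ is *drift-unbiased* if $\mathrm E[\hat D]=\sigma^p$ for all $\mu$ and $\sigma$. It is *homogeneous* if
$$\hat D=c^p\,F_\pm(A/c,B/c)\quad\text{on }\{\pm C>0\}.$$
We call $F_+$ and $F_-$ its *diagrams*.

These are the diagrams of SSF in different coordinates. We write $\mathrm{Var}[\hat D|\gamma]$ for the variance at $\sigma=1$, $\mu=\gamma$. For $p=2$, let $V(\gamma)$ be the SSF bound, that is, the least variance at $\gamma$ of a homogeneous estimator unbiased at that single $\gamma$.

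### 2.2. The reflection operator

For $a,b>0$ put $s=a+b$ and $w=1+s$. To each integer $m\ge1$ attach four affine forms $\ell=z+\alpha a+\beta b$, with signs $\varepsilon$:
$$\ell=mw-1,\ \ mw\quad(\varepsilon=+1),\qquad\qquad \ell=mw+a,\ \ mw+b\quad(\varepsilon=-1).$$
They satisfy
$$m\le\alpha,\beta\le m+1,\qquad mw\le1+\ell\le(m+1)w. \tag{1}$$
The symbol $\sum_\ell$ runs over all these forms, for all $m$.

Given $C$, the path is a Brownian bridge whose law does not involve $\mu$. Put $r=c/\sigma$ and $G_r(y)=e^{-2r^2y(y+1)}$. The classical reflection formulas (see the Appendix of SSF) read
$$\Pr\{A>ca\,|\,C\}=G_r(a),\qquad \Pr\{A>ca,\ B>cb\,|\,C\}=\sum_\ell\varepsilon\,G_r(\ell). \tag{2}$$
In particular, $A$ and $B$ are exchangeable given $C$.

The joint event in (2) is the union of two events, one for each order in which the two levels can be visited. By double reflection these have probabilities $G_r(s)$ and $G_r(w)\le G_r(s)$. Hence
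$$G_r(s)\le\Pr\{A>ca,\ B>cb\,|\,C\}\le2G_r(s). \tag{3}$$

**Definition 2.2.** The *reflection operator* $T$ and its adjoint are
$$Tf(a,b)=\sum_\ell\varepsilon\alpha\beta\,f(\ell),\qquad 
T^*F(y)=\sum_{\ell:\,z<y}\varepsilon\alpha\int_0^{(y-z)/\alpha}F\Big(a,\frac{y-z-\alpha a}{\beta}\Big)\,da .$$

By (2), the conditional density of $(A/c,B/c)$ is $T[G_r'']$. Let $\phi$ be the standard normal density. At $\sigma=1$, a homogeneous estimator has second moment
$$\mathrm E[\hat D^2|\gamma]=\iint F_+^2g_\gamma+\iint F_-^2g_{-\gamma},\qquad 
g_\gamma=\int_0^\infty r^{2p}\,T[G_r'']\,\phi(r-\gamma)\,dr. \tag{4}$$
Double integrals are over $a,b>0$.

Throughout, $x=1+2y$, where $y$ is the variable on which $T$ acts. The sign $\lesssim$ hides constants depending only on $p$ and $\gamma$, and $\asymp$ means $\lesssim$ in both directions.

**Example 2.1.** By (2), $2A(A+c)$ is exponential with mean $\sigma^2$, given $C$. So $F_0=(2a(a+1))^{p/2}/\Gamma(1+p/2)$ is a drift-unbiased diagram. For $p=2$, averaging over the two wicks gives
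$$\hat D_{\rm RS}=A(A+c)+B(B+c).$$

## 3. Diagrams of most efficient drift-unbiased estimators

In this section $n=2p+3$. Let $\mathcal K$ be the Hilbert space with norm
$$\|K\|^2=\int_0^\infty K(y)^2\,y(1+y)^n\,dy ,$$
and let $\mathcal K_0=\{K\in\mathcal K:\iint(TK)^2/g_0<\infty\}$. The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *For every $\gamma$, we have $g_\gamma\asymp T[x^{-n}]$ and*
$$w^n\lesssim\frac1{g_\gamma}\lesssim w^{n+1}\Big(\frac1{1+a}+\frac1{1+b}\Big).$$

Thus a homogeneous estimator with finite variance at one drift has finite variance at all drifts.

**Lemma 3.2.**

1. *For $K\in\mathcal K$, we have $\iint(TK)^2w^n\asymp\|K\|^2$.*
2. *If $K\sqrt{1+\log(1+y)}\in\mathcal K$, then $K\in\mathcal K_0$. Moreover $\iint F\,TK=\int K\,T^*F$, with absolute convergence, for all $F\in L^2(g_0)$.*
3. *For $K\in\mathcal K_0$ there are functions $K_R$ with bounded support such that $|K_R|\le|K|$, $K_R\to K$ pointwise, and $TK_R\to TK$ in $L^2(1/g_0)$.*

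Define
$$\rho_p(y)=\frac1{\Gamma(1+p/2)}\int_0^y\big(2t(t+1)\big)^{p/2}dt .$$

**Theorem 3.1.** *For a homogeneous estimator with finite variance, the following are equivalent:*

- (a) *it is drift-unbiased;*
- (b) *$\mathrm E[\hat D|C]=\sigma^p$;*
- (c) *$T^*F_+=T^*F_-=\rho_p$ almost everywhere.*

***Proof.*** The conditional expectation given $C$ does not involve $\mu$, and the normal location family is complete. So (a) and (b) are equivalent.

By Lemma 3.2(2), statement (b) says that $\int G_r''\,T^*F_\pm=r^{-p}$ for almost all $r>0$. Integration by parts and Example 2.1 give $\int G_r''\rho_p=r^{-p}$. Thus (c) implies (b).

Conversely, assume (b) and put $U=T^*F_\pm-\rho_p$. The function $U(y)(1+y)^{-n}$ is integrable, by Lemma 3.2(2). Let $U_2(y)=\int_0^y(y-t)U(t)\,dt$, which grows at most polynomially. Two integrations by parts give $\int U_2G_r=0$ for almost all $r$. This is a Laplace transform in the variable $2y(y+1)$. Hence $U_2=0$ and $U=0$. $\square$

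**Theorem 3.2.** *For every $\gamma$, the equation*
$$T^*\Big(\frac{TK}{g_\gamma}\Big)=\rho_p \tag{5}$$
*has exactly one solution $K_\gamma\in\mathcal K_0$. The estimator with diagrams*
$$F_\pm=\frac{TK_{\pm\gamma_0}}{g_{\pm\gamma_0}} \tag{6}$$
*is unbiased for every drift. Among homogeneous drift-unbiased estimators, it is the unique one with least variance at $\gamma_0$. That variance is*
$$V_p^*(\gamma_0)=\int_0^\infty\big(K_{\gamma_0}+K_{-\gamma_0}\big)\rho_p\,dy-1 .$$

***Proof.*** By (4) and Theorem 3.1, the two signs can be treated separately. Write $g=g_\gamma$. We must minimize $\iint F^2g$ subject to $T^*F=\rho_p$. Consider the following subspaces of $L^2(g)$:
$$\mathcal N=\{Z:T^*Z=0\},\qquad\mathcal R=\{TK/g:K\in\mathcal K_0\}.$$

*The space $\mathcal R$ is closed.* If $TK_i/g$ converges in $L^2(g)$, then $TK_i$ converges in $L^2(w^n)$ by Lemma 3.1. By Lemma 3.2(1), $K_i$ converges to some $K\in\mathcal K$, and the limit of $TK_i$ is $TK$.

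*Its orthogonal complement is $\mathcal N$.* If $Z\perp\mathcal R$, then $\int K\,T^*Z=0$ for all bounded $K$ with bounded support, so $Z\in\mathcal N$. Conversely, parts (2) and (3) of Lemma 3.2 give
$$\iint Z\,TK=\lim_{R\to\infty}\int K_R\,T^*Z=0\qquad(Z\in\mathcal N,\ K\in\mathcal K_0). \tag{7}$$

The admissible diagrams form the affine space $F_0+\mathcal N$. It therefore meets $\mathcal R$ in exactly one point $F=TK_\gamma/g$, and this point is its unique element of least norm. The function $K_\gamma$ is unique by Lemma 3.2(1).

Finally, $\rho_p(y)\lesssim y(1+y)^p$, so $K_\gamma\rho_p$ is integrable by the Schwarz inequality. Truncating as in (7) gives
$$\iint F^2g=\iint F\,TK_\gamma=\int K_\gamma\rho_p .\qquad\square$$

**Remark 3.1.** Viewing a locally best unbiased estimator as a projection goes back to Barankin (1949) and Stein (1950). The new step is the identification of the space $\mathcal R$. The SSF diagrams also have the form (6), with the function $K$ dictated by their single constraint.

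**Remark 3.2.** By Theorem 3.1(b), a drift-unbiased variance estimator is uncorrelated with $C^2/(1+\gamma^2)$, which is unbiased at $\gamma$. Combining the two with inverse-variance weights gives
$$\frac1{V_2^*(\gamma)}\le\frac1{V(\gamma)}-\frac{(1+\gamma^2)^2}{2+4\gamma^2}.$$
So the new lower bound strictly exceeds that of SSF at every drift.

The bound extends to estimators that are not homogeneous. The proof is the averaging argument of Hunt and Stein.

**Theorem 3.3.** *For every $\gamma$, every drift-unbiased estimator satisfies*
$$\sup_{\sigma>0}\ \sigma^{-2p}\,\mathrm{Var}_{\mu=\gamma\sigma,\,\sigma}[\hat D]\ge V_p^*(\gamma).$$
*Equality holds for the estimator (6) with $\gamma_0=\gamma$.*

***Proof.*** Suppose the supremum $v$ is finite. Work in $L^2$ of the law with $\sigma=1$ and $\mu=\gamma$. Put
$$U_t\hat D=e^{-pt}\hat D(e^tH,e^tL,e^tC).$$
Each $U_t\hat D$ has variance at most $v$. By completeness, it has conditional mean $1$ given $C$. Both properties pass to the averages $D_N=N^{-1}\int_0^NU_t\hat D\,dt$, and to a weak limit $D_\infty$ of a subsequence.

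The density of $(H,L,C)$ is analytic inside its support for $C\neq0$, so it is positive on an open set of full measure. There, weak convergence implies convergence in the sense of distributions. Since $\|U_tD_N-D_N\|_2=O(1/N)$, we get $U_tD_\infty=D_\infty$ almost everywhere, for each $t$. By Fubini's theorem, $D_\infty$ has a homogeneous version. This version is drift-unbiased by Theorem 3.1, so $v\ge V_p^*(\gamma)$. $\square$

## 4. Properties of a closed-form variance estimator

From now on $p=2$. Put
$$S=A+B,\qquad t_m=\frac1{m(m+1)},\qquad Y_z=(A-zc)_+,\qquad Y_z'=(B-zc)_+ .$$

**Definition 4.1.**
$$\boxed{\ \hat D_\star=c\,(A+B)+\frac23(A+B)^2-\frac13\sum_{m\ge1}\frac{(A-mc)_+^2+(B-mc)_+^2}{m^2(m+1)^2}\ }$$

The sum is finite when $c\ne0$. We use the abbreviations
$$P=cS+\tfrac23S^2,\qquad J=\sum_{m\ge1}t_m^2\,(Y_m^2+Y_m'^2),\qquad Q=A^2+B^2-4AB .$$
Then $\hat D_\star=P-J/3$ and $\hat D_{\rm RS}=P+Q/3$. Since $\sum t_m^2=\pi^2/3-3<0.3$, the estimator $\hat D_\star$ is nonnegative.

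### 4.1. Absence of bias and comparison with the R&S estimator

Write $\mathrm E_c$ for expectation given $C$.

**Lemma 4.1.** *For integers $i,j\ge1$ and $k,l\ge0$,*
$$\binom{i+j}{i}\mathrm E_c\big[Y_k^i\,Y_l'^{\,j}\big]=\sum_\ell\varepsilon\,\alpha^{-i}\beta^{-j}\,\mathrm E_cY_{z+\alpha k+\beta l}^{\,i+j}, \tag{8}$$
$$\mathrm E_cY_k^{i+j}\le\binom{i+j}{i}\mathrm E_c\big[Y_k^iB^j\big]\le2\,\mathrm E_cY_k^{i+j}. \tag{9}$$
*In particular, with $\delta_m^{(i)}=m^{-i}-(m+1)^{-i}$,*
$$\binom{i+j}{i}\mathrm E_c[A^iB^j]=\mathrm E_cA^{i+j}+\sum_{m\ge1}\delta_m^{(i)}\delta_m^{(j)}\,\mathrm E_cY_m^{i+j}. \tag{10}$$

***Proof.*** Evaluate (2) and (3) at $(k+a,\,l+b)$ and integrate against $ij\,a^{i-1}b^{j-1}$. Then use
$$\iint_{\alpha a+\beta b<y}ij\,a^{i-1}b^{j-1}\,da\,db=\binom{i+j}{i}^{-1}\alpha^{-i}\beta^{-j}\,y_+^{i+j}.$$
Formula (10) is (8) for $k=l=0$, with the terms grouped by the value of $z$. $\square$

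**Theorem 4.1.** *The estimator $\hat D_\star$ is drift-unbiased. For every $\mu$ and $\sigma$,*
$$\mathrm{Var}[\hat D_{\rm RS}]-\mathrm{Var}[\hat D_\star]\ge\tfrac{17}{2160}\,\mathrm E[A^4]>0 .$$
*Both statements also hold conditionally on $C$.*

***Proof.*** For $i=j=1$, formula (10) says that $\mathrm E_c[Q+J]=0$. Hence $\mathrm E_c\hat D_\star=\mathrm E_c\hat D_{\rm RS}=\sigma^2$.

For the variances, we start from
$$9\big(\hat D_{\rm RS}^2-\hat D_\star^2\big)=6cSQ+4S^2Q+Q^2+6PJ-J^2 .$$
We have
$$\delta_m^{(1)}=t_m,\qquad\delta_m^{(2)}=(2m+1)t_m^2,\qquad(\delta_m^{(2)})^2=4t_m^3+t_m^4,\qquad\delta_m^{(3)}=3t_m^2+t_m^3 .$$
Substitution in (10) gives
$$\mathrm E_c[SQ]=-2\sum(2m+1)t_m^3\,\mathrm E_cY_m^3,\qquad 
\mathrm E_c[S^2Q]=-\sum(7t_m^3+2t_m^4)\,\mathrm E_cY_m^4,$$
$$\mathrm E_c[Q^2]=\mathrm E_cA^4-\sum t_m^4\,\mathrm E_cY_m^4 .$$

On $\{Y_m>0\}$ we have $S=Y_m+B+mc$, and so $6P\ge4(Y_m+B)^2+14cY_m$. By (9),
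$$\mathrm E_c[Y_m^2(Y_m+B)^2]\ge\big(1+\tfrac12+\tfrac16\big)\mathrm E_cY_m^4 .$$
By exchangeability, it follows that
$$\mathrm E_c[6PJ]\ge\sum t_m^2\Big(\tfrac{40}3\mathrm E_cY_m^4+28c\,\mathrm E_cY_m^3\Big).$$

Split $J=J_A+J_B$ according to the wick involved. The Schwarz inequality gives $J_A^2\le0.3\sum t_m^2Y_m^4$. Also $J_B\le0.3B^2$, and $\mathrm E_c[Y_m^2B^2]\le\frac13\mathrm E_cY_m^4$ by (9). Therefore
$$\mathrm E_cJ^2\le\tfrac45\sum t_m^2\,\mathrm E_cY_m^4. \tag{11}$$

Add these relations. The terms in $c\,\mathrm E_cY_m^3$ have positive coefficients, because $12(2m+1)t_m\le18$. Dropping them leaves
$$9\,\mathrm E_c\big[\hat D_{\rm RS}^2-\hat D_\star^2\big]\ge\mathrm E_cA^4+\sum t_m^2\Big(\tfrac{40}3-\tfrac45-28t_m-9t_m^2\Big)\mathrm E_cY_m^4 .$$
The coefficient of $\mathrm E_cY_m^4$ is positive for $m\ge2$ and equals $-223/240$ for $m=1$. Since $Y_1\le A$, the right side is at least $\frac{17}{240}\mathrm E_cA^4$. $\square$

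**Remark 4.1.** The Yang–Zhang estimator combines the average of $\hat D_{\rm RS}$ over several periods with functions of the closes and of independent opening jumps. Condition on these closes and jumps. Theorem 4.1 then shows that replacing $\hat D_{\rm RS}$ by $\hat D_\star$ keeps the estimator unbiased and strictly lowers its variance, for every drift and sample size.

### 4.2. Value of the variance

Take $\sigma=1$. For $j=0,1,2,\dots$, let $\mathrm E_j$ denote expectation when $c$ has density $2c^{2j}\phi(c)/(2j-1)!!$ and the wicks follow (2). Expanding $\cosh\gamma c$ shows that the law of $(A,B,c)$ at drift $\gamma$ is a Poisson mixture:
$$\mathrm E[\,\cdot\,|\gamma]=e^{-\tau}\sum_{j\ge0}\frac{\tau^j}{j!}\,\mathrm E_j[\,\cdot\,],\qquad\tau=\gamma^2/2. \tag{12}$$

Under $\mathrm E_j$, the pair $(c,\xi)$ with $\xi=c+2A$ has density $2c^{2j}\xi\phi(\xi)/(2j-1)!!$ on $0<c<\xi$. With $\mathrm{Be}$ the beta function, this gives, for $0\le k\le3$,
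$$\mathrm E_j[c^kY_z^{4-k}]=\frac{(2j+1)(2j+3)(2j+5)\,\mathrm{Be}(2j+k+1,\,5-k)}{2^{4-k}\,(2z+1)^{2j+k+1}}. \tag{13}$$

Formulas (8), (12) and (13) express $\mathrm{Var}[\hat D_\star|\gamma]$ as an explicit series. Products involving one wick are reduced by writing $Y_k=Y_l+(l-k)c$ on $\{Y_l>0\}$, for $k\le l$. For $j=0$, the resulting series of rational numbers have the following sums.

| $\mathrm E_0P^2$ | $\mathrm E_0(c+2S)^4$ | $\mathrm E_0[c^2J]$ | $\mathrm E_0[cSJ]$ | $\mathrm E_0[S^2J]$ | $\mathrm E_0J^2$ |
|---|---|---|---|---|---|
| 1.34436 | 46.7545 | 0.002377 | 0.010014 | 0.08203 | 0.01098 |

Hence
$$\mathrm{Var}[\hat D_\star|0]=0.3024\ldots,\qquad\text{whereas}\qquad\mathrm{Var}[\hat D_{\rm RS}|0]=0.3310\ldots$$

We shall also need
$$D^\circ=\hat D_\star+\tfrac16c^2-\tfrac13cS=\tfrac16(c+2S)^2-\tfrac13J .$$
Since $\mathrm E_0[cS]=\frac12$, it is unbiased at zero drift. The table gives
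$$\mathrm{Var}[D^\circ|0]=0.25878\ldots<0.2588. \tag{14}$$

## 5. Comparison with the most efficient estimator

**Theorem 5.1.** *Let $\hat D$ be any homogeneous drift-unbiased variance estimator, and put $\bar V(\gamma)=\frac12\big(\mathrm{Var}[\hat D|\gamma]+\mathrm{Var}[\hat D|{-\gamma}]\big)$.*

- (a) *For every $\gamma$, $\ \bar V(\gamma)\ge\mathrm{Var}[\hat D_\star|\gamma]-0.31\,e^{-4\gamma^2/9}$.*
- (b) *Given that $V(0)\ge0.258$, we have $\bar V(\gamma)\ge0.99\,\mathrm{Var}[\hat D_\star|\gamma]$ for every $\gamma$. Moreover, $0.3002\le V_2^*(0)\le0.3025$.*

SSF (Section 4.1) obtain $V(0)=0.2583$ by numerical integration. We quote this value without rederiving it, and use it only in part (b). For an estimator invariant under $X\to-X$, $\bar V(\gamma)$ is simply the variance at $\gamma$.

The proof uses the following lemma, established in the Appendix. Put $x_0=1+2s$ and $v=2/x_0$. The quantity $x_0$ is held fixed when $T$ is applied.

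**Lemma 5.1.** *Let $n\ge7$, $\nu\in\{n-1,n\}$ and $R_\nu=T[(x-x_0)x^{-\nu}]\big/T[x^{-n}]$. Then*
$$R_\nu^2\;T[x^{-n}]\le x_0^{\,n+2-2\nu}\,\Sigma_\nu(v)^2,\qquad\Sigma_\nu(v)=\sum_{k\ge1}\frac{kv}{(1+kv)^\nu}.$$

***Proof of Theorem 5.1.*** We may assume that $\hat D$ has finite variance.

*Step 1: reduction to the laws $\mathrm E_j$.* Put $n=2j+7$ and $N_j=(2j+1)(2j+3)(2j+5)(2j+6)$. Since $G_r(y)\phi(r)=\phi(rx)$, we have
$$\|F\|_j^2:=\mathrm E_j\big[c^4F(A/c,B/c)^2\big]=4N_j\iint F^2\;T[x^{-n}].$$
Let $F_\star$ be the diagram of $\hat D_\star$. Let $\Delta_j$ be the supremum of $\|F_\star\|_j^2-\|F\|_j^2$ over drift-unbiased diagrams $F$ of finite variance. By (12), applied to $F_+$ and $F_-$,
$$\mathrm{Var}[\hat D_\star|\gamma]-\bar V(\gamma)\le e^{-\tau}\sum_j\frac{\tau^j}{j!}\Delta_j. \tag{15}$$
By (7), $F-F_\star$ is orthogonal to $TK/T[x^{-n}]$ for the norm $\|\cdot\|_j$. Completing the square gives
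$$\Delta_j\le\big\|F_\star-TK/T[x^{-n}]\big\|_j^2\qquad(K\in\mathcal K_0). \tag{16}$$

Two facts will be used with Lemma 5.1. For functions of $s$, the measure $4\,da\,db$ becomes $\frac12(1-\frac v2)x_0^3\,dv$ on $0<v<2$. And for $i\ge1$, Minkowski's inequality gives
$$\Big(\int_0^\infty v^{2i}\Sigma_\nu^2\,dv\Big)^{1/2}\le\zeta\big(i+\tfrac12\big)\,\mathrm{Be}(2i+3,\,2\nu-2i-3)^{1/2}. \tag{17}$$

*Step 2: the case $j\ge1$.* The diagram of $P$ is $(x_0^2+x_0-2)/6$. Taking $K=(x^2+x-2)x^{-n}/6$ in (16) gives
$$\Delta_j^{1/2}\le\tfrac16\big\|R_{n-1}+(x_0+1)R_n\big\|_j+\tfrac13(\mathrm E_jJ^2)^{1/2}.$$
Use Lemma 5.1, inequality (17) and $(1-\frac v2)(1+\frac v2)^2\le\frac{32}{27}$. The first term is then at most
$$\frac{\zeta(j+\frac12)}6\sqrt{\frac{N_j}{2^{2j+1}}}\left[\sqrt{\mathrm{Be}(2j+3,2j+9)}+\sqrt{\tfrac{32}{27}\mathrm{Be}(2j+3,2j+11)}\right].$$
For $j=1$, we have $N_1=840$, and the beta values are $1/15015$ and $1/30940$. The bound is then below $0.0641$. When $j$ increases by one, $N_j$ grows by a factor less than 4, and each beta value falls by a factor at least 16. So the first term is at most $0.0641\cdot4^{1-j}$.

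By (13),
$$\mathrm E_jA^4=\frac3{8(j+1)(j+2)}\le\frac1{16},\qquad\mathrm E_jY_m^4\le\frac{3^{-2j-1}}{16}.$$
By (11), the second term is therefore at most $0.0079\cdot3^{1-j}$. Altogether,
$$\Delta_j\le0.0052\cdot9^{1-j}\qquad(j\ge1). \tag{18}$$
Trivially $\Delta_0\le\mathrm{Var}[\hat D_\star|0]<0.31$. Thus $\Delta_j\le0.31\cdot9^{-j}$ for all $j$, and (15) gives (a).

*Step 3: the case $j=0$.* In our coordinates, the SSF diagram $F^{\rm SSF}$ for $\gamma_0=0$ is a multiple of $T[x^{-5}]/T[x^{-7}]$. It is the element of least norm among diagrams unbiased at zero drift. Let $F^\circ=F_\star-(x_0-2)/6$ be the diagram of $D^\circ$. Pythagoras' theorem and (14) give
$$\|F^\circ-F^{\rm SSF}\|_0^2=\mathrm{Var}[D^\circ|0]-V(0)\le0.0008 .$$
In (16), take for $K$ the corresponding multiple of $x^{-5}$, plus $(x^{-6}-2x^{-7})/6$. The residual is $F^\circ-F^{\rm SSF}-R_7/6$. Lemma 5.1 and (17) with $i=1$ give
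$$\|R_7\|_0\le\zeta(\tfrac32)\sqrt{\tfrac{90}8\,\mathrm{Be}(5,9)}<0.1093 .$$
Hence $\Delta_0\le(0.0283+0.0183)^2<0.0022$. This proves the bounds on $V_2^*(0)$.

*Step 4: conclusion.* By (10), $\mathrm E_cS^k\ge(k+1)\mathrm E_cA^k$. By Example 2.1, $\mathrm E_c[A^2(A+c)^2]=\frac12$. By (13),
$$\mathrm E_j[cA^3]=\frac{3(2j+1)}{16(j+1)(j+2)}\le\frac3{32}.$$
So, for $j\ge1$,
$$\mathrm E_jP^2\ge\mathrm E_j\big[3c^2A^2+\tfrac{16}3cA^3+\tfrac{20}9A^4\big]=\tfrac32-\tfrac23\mathrm E_j[cA^3]-\tfrac79\mathrm E_jA^4\ge\tfrac{25}{18}.$$
The variance of $\hat D_\star$ under $\mathrm E_j$ is thus at least $(\sqrt{25/18}-0.0079)^2-1>0.37$ for $j\ge1$. For $j=0$ it exceeds $0.30$.

Now combine (12), (15), (18) and Step 3. The terms with $j\ge3$ are positive and may be dropped, which leaves
$$e^\tau\big(\bar V(\gamma)-0.99\,\mathrm{Var}[\hat D_\star|\gamma]\big)\ge0.0008-0.0015\,\tau+0.0015\,\tau^2>0.\qquad\square$$

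## 6. Conclusions

Unbiasedness at every drift amounts to one linear equation, $T^*F=\rho_p$, for each diagram of an estimator. The most efficient diagrams under this constraint keep the ratio form found by SSF, with a numerator determined by equation (5).

We have not solved (5) in closed form. For the variance, Theorem 5.1 shows that the elementary estimator $\hat D_\star$ leaves little to gain. A comparable formula for the volatility itself remains to be found.

## Appendix A. Estimates for the reflection series

### A.1. The weights: proof of Lemma 3.1

Here $n=2p+3\ge5$. For $f=O(x^{-n})$, regrouping the series gives
$$Tf=\sum_{m\ge1}\Big\{m\big[f(mw-1)-f(mw)\big]+m(m+1)\big[f(mw)-f(mw+a)-f(mw+b)+f(mw+s)\big]\Big\}.$$
If $f$ is also convex, every bracket is nonnegative. For $f=x^{-n}$, the term $m=1$ gives
$$T[x^{-n}]\gtrsim w^{-n-1}+ab\,w^{-n-2}=(1+a)(1+b)\,w^{-n-2}.$$
By (1), we also have $T[x^{-n}]\lesssim w^{-n}$. So it remains to show that $g_\gamma\asymp T[x^{-n}]$.

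For $\theta>0$, termwise integration shows that $\int_0^\infty r^{2p}T[G_r'']e^{-\theta r^2/2}dr$ is a positive multiple of $Tk_\theta$, where
$$k_\theta=\frac{d^2}{dy^2}\,(x^2-1+\theta)^{-p-1/2}.$$
In particular, $g_0$ is a multiple of $T[x^{-n}]$.

Since $|k_{1/2}''|\lesssim k_1''$, positivity of $T$ on convex functions gives $Tk_{1/2}\lesssim Tk_1$. As $\phi(r-\gamma)\lesssim e^{-r^2/4}$, we get $g_{\pm\gamma}\lesssim g_0$. The Schwarz inequality gives $g_0^2\le e^{\gamma^2}g_\gamma g_{-\gamma}$, whence $g_\gamma\gtrsim g_0$. $\square$

### A.2. The operator: proof of Lemma 3.2

*Upper bounds.* Use $(a,y)$, with $y=\ell$, as integration variables. By (1) we have $a\le y/m$ and $w\le(1+y)/m$, and $db=dy/\beta$. The same holds with $a$ and $b$ exchanged. With Lemma 3.1, this gives
$$\iint K(\ell)^2w^n\le m^{-n-2}\|K\|^2,$$
$$\iint\frac{K(\ell)^2}{g_0}\lesssim m^{-n-2}\int_0^\infty K^2\,y(1+y)^n\big(1+\log(1+y)\big)\,dy. \tag{A.1}$$
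The coefficients of $T$ are $O(m^2)$, and $\sum m^{1-n/2}<\infty$. Minkowski's inequality now gives the upper bound in part 1. It also gives part 2, by Fubini's theorem.

*Lower bound in part 1.* By density, assume that $K$ is smooth with compact support. Put
$$\Phi=TK,\qquad I^2=\iint\Phi^2w^n,\qquad\bar K(y)=\int_y^\infty K .$$
Integration in $b$ makes the series telescope:
$$\int_0^\infty\Phi(a,b)\,db=\sum_{m\ge1}\Big[m\bar K\big(m(1+a)-1\big)-(m+1)\bar K\big((m+1)(1+a)-1\big)\Big]=\bar K(a).$$
By the Schwarz inequality,
$$\int_0^\infty\bar K^2(1+y)^{n-1}dy\le I^2. \tag{A.2}$$

To recover $K$ itself, fix $y\ge2$ and consider the segment
$$a=(y-1)t,\qquad b=\tfrac12(y-1)(1-t),\qquad0\le t\le1 .$$
Along it, the form $\ell=w+b$ is constant and equal to $y$. Every other form has $\partial_t\ell=(y-1)(\alpha-\beta/2)$, with $\alpha-\beta/2\ge m/4$. Put $\eta(t)=6t(1-t)$. Integration by parts gives
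$$\int_0^1\eta\,\Phi\,dt=-2K(y)+\sum_{\ell\ne w+b}\frac{\varepsilon\alpha\beta}{(y-1)(\alpha-\beta/2)}\int_0^1\eta'\,\bar K(\ell)\,dt .$$

Take norms in $L^2\big([2,\infty),\,y(1+y)^ndy\big)$. The left side has norm $\lesssim I$, because $da\,db=\frac12(y-1)\,dy\,dt$ and $w\ge(1+y)/2$. For fixed $t$, we have $\partial_y\ell\ge m/2$ and $1+\ell\ge m(1+y)/2$. By (A.2), each term of the sum therefore has norm $\lesssim m^{1-n/2}I$. Hence $\|K1_{[2,\infty)}\|\lesssim I$.

All forms other than $\ell=s$ are at least $s+1$. So on the strip $k<s<k+1$ we have
$$K(s)=\Phi-T[K1_{[k+1,\infty)}].$$
The squared $L^2(w^n)$ norm of $K(s)$ on that strip is $\|K1_{[k,k+1]}\|^2$. Applying the upper bound, first with $k=1$ and then with $k=0$, gives $\|K\|\lesssim I$.

*Part 3.* Put
$$\chi_R(y)=\min\Big\{1,\ \big(2-R^{-1}\log(1+y)\big)_+\Big\},\qquad K_R=\chi_RK .$$
By (1), $|\chi_R(\ell)-\chi_R(s)|\le R^{-1}\log(m+1)$. This difference vanishes unless $\log(1+\ell)\le2R+\log(m+1)$. So (A.1) gives
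$$\big\|TK_R-\chi_R(s)\,TK\big\|_{L^2(1/g_0)}\lesssim\frac{\|K\|}R\sum_mm^{1-n/2}\log(m+1)\sqrt{1+2R+\log(m+1)}\ \longrightarrow\ 0 .$$
Finally, $\chi_R(s)TK\to TK$ in $L^2(1/g_0)$ by dominated convergence. $\square$

### A.3. Ratios of series: proof of Lemma 5.1

For $\lambda>0$ put $q_u=e^{-2\lambda u}$. Summing geometric series gives $T[e^{-\lambda x}]=e^{-\lambda x_0}M(\lambda)$, where $M=M_1+M_2$ and
$$M_1=\frac{(1-q_{a+1})(1-q_{b+1})}{(1-q_w)^3},\qquad M_2=\frac{q_1(1-q_a)(1-q_b)}{(1-q_w)^3}.$$
Primes now denote derivatives in $\lambda$. The function
$$\psi(u)=\big(\log(1-q_u)\big)'=\frac{2u}{e^{2\lambda u}-1}$$
is positive, decreasing and convex in $u$, with slope at least $-1$. We claim that
$$|M'|\le\psi(1)\,M. \tag{A.3}$$

By convexity, $\psi(a+1)+\psi(b+1)\le\psi(1)+\psi(w)$. Together with monotonicity, this gives
$$-\psi(w)\le M_1'/M_1\le\psi(1).$$
The slope bound gives $M_2'/M_2\le M_1'/M_1$. Hence $M'\le\psi(1)M$.

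For the other direction, write $M=M_1(1+q_1\kappa_a\kappa_b)$, where $\kappa_u=(1-q_u)/(1-q_{u+1})$ lies in $(0,1)$ and increases with $\lambda$. The identity $1-q_1\kappa_a=(1-q_1)/(1-q_{a+1})$ gives $(q_1\kappa_a)'\ge\psi(w)-\psi(1)$. This lower bound is nonpositive, so it also holds for $(q_1\kappa_a\kappa_b)'$ and for $(\log(1+q_1\kappa_a\kappa_b))'$. Adding $M_1'/M_1\ge-\psi(w)$ proves (A.3).

Put $\bar M=1/(1-q_1)$. By (A.3), the ratio $M/\bar M$ is nondecreasing in $\lambda$. It tends to $1$ as $\lambda\to\infty$, so $M\le\bar M$. Define
$$d\pi=\frac{\lambda^{n-1}e^{-\lambda x_0}}{\Gamma(n)}\,d\lambda,\qquad\omega(\lambda)=\frac{\Gamma(n)}{\Gamma(\nu)}\,\lambda^{\nu-n}\psi(1).$$
Writing powers of $x$ as gamma integrals and using (A.3), we get
$$T[x^{-n}]=\int M\,d\pi,\qquad\big|T[(x-x_0)x^{-\nu}]\big|\le\int M\omega\,d\pi .$$
The function $\omega$ decreases and $M/\bar M$ increases. Chebyshev's covariance inequality therefore gives
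$$\frac{\int M\omega\,d\pi}{\int M\,d\pi}\le\frac{\int\bar M\omega\,d\pi}{\int\bar M\,d\pi}\le x_0^n\int\bar M\omega\,d\pi .$$
Multiplying by $\int M\omega\,d\pi\le\int\bar M\omega\,d\pi$ yields $R_\nu^2\,T[x^{-n}]\le x_0^n\big(\int\bar M\omega\,d\pi\big)^2$. Finally,
$$\int\bar M\omega\,d\pi=\sum_{k\ge1}2k\,(x_0+2k)^{-\nu}=x_0^{1-\nu}\,\Sigma_\nu(v).\qquad\square$$
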